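\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,parskip}

\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cPb}{\mathcal P^{\mathrm b}}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathrm E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title[Minimax limits for the pipeline target]{Adding Encoders Can Be Harder than Stacking Them: Minimax Limits for the Pipeline Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

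\begin{document}

\begin{abstract}
Debiased machine learning (DML) over a fixed menu of encoders aims at the pipeline target, which is defined by projection onto the span of the menu.
We ask how many observations this target requires.
We consider the average treatment effect with a bounded outcome and strict overlap, and $J$ encoders with $N$ codes each, unrestricted heads, and an arbitrary joint distribution of codes.
The span has dimension of order $JN$.
Yet with two encoders the minimax error is of order $1\wedge\{N/\sqrt n+N^3/(n\log N)\}$, and with three or more the sample size needed for a small constant error is $\exp\{\Theta(JN\log J)\}$.
For the target that stacks the encoders and allows all interactions, order $N^J$ observations suffice.
The lower bounds hold when the full-information regression and representer are known, and the exponential bound persists when their projections are uniformly bounded.
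For three encoders with countably many codes, every estimator converges arbitrarily slowly at some fixed law, in a class on which the stacked target is estimable at the root-$n$ rate.
\end{abstract}

\maketitle

\section{Introduction}

Suppose three models grade a product on a 32-point scale: one from its description, one from its photograph, and one from its listed attributes.
An analyst who wants to control for the grades can \emph{stack} them, allowing a separate outcome level for every combination.
She can also \emph{add} them, allowing only sums of a function of each grade.
Stacking takes $32{,}768$ parameters per treatment arm and adding takes $94$, so adding looks like the easier problem.
We construct two populations in which the grades never differ by more than one point, the outcome lies in $[-1,1]$, and treatment has no effect.
Additive adjustment returns $0$ in the first population and $1/2$ in the second.
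The total variation distance between them is less than $1.2\times10^{-10}$.

Additive adjustment arises in the fixed-menu approach of Aradillas Fern\'andez et al.~\cite[Section~5.2]{source}.
Let $Y$ be an outcome, $D$ a binary treatment, and $X_j=x_j(Z)$, $j\le J$, the outputs of a menu of encoders applied to a rich object $Z$.
Those authors project the outcome regression and the Riesz representer onto the closed span $\cH$ of the heads $h(D,X_j)$.
The projections $g_0$ and $\alpha_0$ define the \emph{pipeline target}
\begin{equation}
\theta_0=\E[g_0(1,Z)-g_0(0,Z)]=\E[g_0\alpha_0].
\label{eq:target}
\end{equation}
Their Theorem~3 gives root-$n$ inference on $\theta_0$ under moment conditions, provided both projections are learned consistently and the product of the errors is $o(n^{-1/2})$.
One would like to replace this assumption on the learners by conditions on the outcome, the overlap, and the size of the menu.
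We determine how far that is possible for encoders with $N$ codes each, unrestricted heads, $|Y|\le1$, and propensity scores in $[1/4,3/4]$.

\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item \emph{What governs the difficulty of the pipeline target?}
It is governed by a combinatorial quantity $\kappa$, the imbalance of the menu.
Up to a factor of the dimension, the required sample size is $\kappa^2$, or $\kappa$ if $g_0$ and $\alpha_0$ are assumed bounded (Section~\ref{sec:general}).
With three or more encoders, $\kappa$ is exponential in $N$.
\item \emph{What is the exact rate for two encoders?}
It is $N/\sqrt n+N^3/(n\log N)$, capped at a constant (Section~\ref{sec:two}).
DML attains it when the nuisances are stochastic gradient iterates averaged with signed Chebyshev weights.
\item \emph{Does the difficulty vanish when the law is held fixed as $n$ grows?}
Not for three encoders with countably many codes.
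For any learners, the assumption of~\cite{source} fails at some fixed law with bounded projections, even though the distribution of the codes is learnable at the root-$n$ rate (Section~\ref{sec:three}).
\end{enumerate}
Table~\ref{tab:sizes} collects the sample sizes. All proofs are in the appendices.

\begin{table}[t]
\centering
\caption{Order of the worst-case sample size for a small constant error. The stacked row gives sufficient sizes.}
\label{tab:sizes}
\small
\begin{tabular}{@{}lcc@{}}
\toprule
& $J=2$ & $J\ge3$\\
\midrule
Dimension of the span, per arm & $2N-1$ & $J(N-1)+1$\\
\midrule
Stacked target & $N^2/\log N$ & $N^J/(J\log N)$\\
Pipeline target & $N^3/\log N$ & $\exp\{\Theta(JN\log J)\}$\\
Pipeline target, bounded $g_0,\alpha_0$ & between $N^2/\log N$ and $N^2$ & $\exp\{\Theta(JN\log J)\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Related work}
The closest results concern one discrete covariate with $N$ levels and a binary outcome.
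Zeng et al.~\cite{zeng} prove a lower bound of order $n^{-1/2}+N/(n\log n)$ for $N\lesssim n\log n$, and Tan and Syrgkanis~\cite{tan} report a matching estimator.
Both use the polynomial approximation method of~\cite{jiao,wuyang}, and so does one of our lower bounds.
Their target is a sum over cells.
With two or more encoders the projection couples the cells, and we know of no earlier minimax result for the resulting functional.

Positive results for misspecified least squares typically restrict the design.
Chang et al.~\cite{chang} obtain inference on projection parameters in dimension up to about $n^{2/3}$, assuming that higher moments of linear functions are comparable to their second moments.
Stone~\cite{stone} treats additive projections when the joint density is bounded above and below.
Jochmans and Weidner~\cite{jw} relate the precision of two-way fixed effects to the connectivity of a graph.
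Without such restrictions, rare points of high leverage are known to defeat proper linear prediction~\cite{shamir,mvz}.
Those examples are free to choose the magnitudes of the regressors.
Our regressors are indicators, so the question is how much leverage a menu can create, and our bounds apply to every estimator of the scalar $\theta_0$.

We borrow several tools.
The quantity $\kappa$ is an $\ell_1$ version of the circuit imbalance of linear programming~\cite{env}, and the jump in complexity from two-way to three-way tables is familiar in algebraic statistics~\cite{deloera}.
Our two-encoder estimator combines separate training samples for the two nuisances~\cite{neweyrobins}, averaged constant-step gradient descent~\cite{bach}, and Chebyshev weighting of iterates~\cite{golub}.
Kong and Valiant~\cite{kong} also use polynomials in an unknown Gram matrix to estimate a projection functional.
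One construction adapts the reduction of parity to graph connectivity~\cite{durr}.

\subsection*{Notation}
The data are $n$ independent draws from a law $P$, with empirical measure $\Pn$, and $\norm{h}_{P,2}^2=Ph^2$.
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise.
Logarithms are natural, and $N\ge2$.

\section{Setup and the imbalance of a menu}
\label{sec:setup}
In each arm, the pipeline target is a functional of a weighted additive least-squares fit.

\subsection{Targets and models}
The vector $X=(X_1,\dots,X_J)$ takes values in $\cX:=\{0,\dots,N-1\}^J$, whose elements we call \emph{cells}.
Let $\cV$ be the space of functions $x\mapsto\sum_jh_j(x_j)$ on $\cX$.
It has dimension $p:=J(N-1)+1$, and $\cH$ consists of the functions $h(d,x)$ with $h(0,\cdot),h(1,\cdot)\in\cV$.

Because $\theta_0$ depends only on the law of $O=(Y,D,X)$, we take $Z=X$.
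The upper bounds then apply to any richer $Z$, and the lower bounds apply to any $Z$ generated from $X$ by a fixed random rule.
Write $e(x):=P(D=1\mid X=x)$ and
\[
g^\star(d,x):=\E[Y\mid D=d,X=x],\qquad
\alpha^\star(d,x):=\frac d{e(x)}-\frac{1-d}{1-e(x)}.
\]
The \emph{stacked target} is $\theta^\star:=\E[g^\star\alpha^\star]$, the usual adjusted average treatment effect.
The functions $g_0$ and $\alpha_0$ in~\eqref{eq:target} are the $L^2(P)$ projections of $g^\star$ and $\alpha^\star$ onto $\cH$.
Orthogonality gives the identity of~\cite{source},
\begin{equation}
\theta^\star-\theta_0=\E[(g^\star-g_0)(\alpha^\star-\alpha_0)].
\label{eq:ovb}
\end{equation}
Let $\sigma_0^2$ be the variance of the score $g_0(1,X)-g_0(0,X)+\alpha_0(Y-g_0)$.

\begin{definition}[Models and minimax error]
The model $\cP_{J,N}$ contains all laws with $|Y|\le1$ and $1/4\le e(X)\le3/4$.
The submodel $\cPb_{J,N}$ also requires $|g_0|\le10$ and $|\alpha_0|\le10$ almost surely.
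For a model $\mathcal Q$, the \emph{minimax error} $R_n(\mathcal Q)$ is the infimum of the numbers $r$ for which some estimator, possibly randomized, satisfies
\[
\sup_{P\in\mathcal Q}P\{|\hat\theta-\theta_0|>r\}\le0.05 .
\]
\end{definition}

Thus $R_n$ is the least half-length of a uniformly valid 95\% interval of fixed length.
It is nonincreasing in $n$, and it is at most $4$ because $|\theta_0|\le\norm{\alpha^\star}_{P,2}\le4$.
On $\cPb_{J,N}$, the moment conditions that~\cite{source} places on $Y$, $g_0$ and $\alpha_0$ hold with uniform constants.

\subsection{Imbalance}
Let $f(x)\in\{0,1\}^{JN}$ list the indicators of the $J$ codes of $x$, so that $\cV=\{f^\top\beta:\beta\in\R^{JN}\}$.
Call a set $S$ of cells \emph{independent} if the vectors $f(s)$, $s\in S$, are linearly independent.

\begin{definition}[Imbalance]
The imbalance $\kappa=\kappa_{J,N}$ is the largest value of $\sum_{s\in S}|c_s|$ over all relations $f(x_0)=\sum_{s\in S}c_sf(s)$ with $x_0\in\cX$ and $S$ independent.
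\end{definition}

Such a relation forces $h(x_0)=\sum_sc_sh(s)$ for every $h\in\cV$.
An additive function bounded by one on the common cells may therefore have to equal $\kappa$ on a rare cell.

\begin{proposition}[Size of the imbalance]
\label{prop:kappa}
We have $\kappa_{1,N}=1$, $\kappa_{2,N}=2N-1$, and $\kappa_{3,N}\ge2^{N+1}-3$.
For all $J\ge3$, $\log\kappa_{J,N}\asymp JN\log J$.
As $J\to\infty$, uniformly in $N$,
\[
\log\kappa_{J,N}=\{\tfrac12+o(1)\}\,J(N-1)\log J .
\]
\end{proposition}

\section{General menus}
\label{sec:general}
The imbalance determines the required sample size up to a factor of the dimension.

\begin{theorem}[Minimax error and imbalance]
\label{thm:general}
Let $J\ge2$.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item For every $n$,
\[
1\wedge\frac\kappa{\sqrt n}\ \lesssim\ R_n(\cP_{J,N})\ \lesssim\ \frac\kappa{\sqrt n}+\frac{p\kappa^2}n .
\]
\item If $n\le\kappa/2$, then $R_n(\cPb_{J,N})\ge1/4$. For every $n$,
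\[
R_n(\cPb_{J,N})\lesssim\frac1{\sqrt n}+\frac{p\kappa}n .
\]
\end{enumerate}
\end{theorem}

Every lower bound in this paper compares laws that share the same $g^\star$ and $\alpha^\star$, with $\theta^\star=0$ and $\sigma_0^2\ge1$.
The laws differ only in the frequencies of the cells.
The difficulty thus lies entirely in learning the projection.

Bounding $g_0$ and $\alpha_0$ helps by only one factor of $\kappa$.
The bound restricts a sum of heads on the support of $X$, while the individual heads may be very large and cancel.

\section{Two encoders}
\label{sec:two}
With two encoders the cells are the edges of a bipartite graph, and we can find the exact rate.

\subsection{The rate}

\begin{theorem}[Minimax rate for two encoders]
\label{thm:two}
For all $n$ and $N$,
\begin{equation}
R_n(\cP_{2,N})\asymp1\wedge\Bigl\{\frac N{\sqrt n}+\frac{N^3}{n\log N}\Bigr\}.
\label{eq:two}
\end{equation}
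With bounded projections,
\begin{equation}
1\wedge\Bigl\{\frac1{\sqrt n}+\frac{N^2}{n\log N}\Bigr\}\ \lesssim\ R_n(\cPb_{2,N})\ \lesssim\ \frac1{\sqrt n}+\frac{N^2}n .
\label{eq:two-b}
\end{equation}
\end{theorem}

The cubic term has two sources.
A path of common cells pushes the heads at its two ends a distance of order $N$ apart, which magnifies by $N^2$ the effect of any other connection between those ends.
Order $N$ rare codes can supply such connections, and their total strength can be learned only to within $N/(n\log N)$.

\begin{corollary}[Sample sizes]
\label{cor:sizes}
Let $n_\varepsilon(\mathcal Q)$ be the least $n$ with $R_n(\mathcal Q)\le\varepsilon$.
There is an absolute $\varepsilon_0>0$ such that, for fixed $\varepsilon\in(0,\varepsilon_0)$ and with constants depending on $\varepsilon$,
\[
n_\varepsilon(\cP_{2,N})\asymp\frac{N^3}{\log N},\qquad
\frac{N^2}{\log N}\lesssim n_\varepsilon(\cPb_{2,N})\lesssim N^2,
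\]
and $\log n_\varepsilon(\cP_{J,N})\asymp\log n_\varepsilon(\cPb_{J,N})\asymp JN\log J$ for $J\ge3$.
As $J\to\infty$, $\log n_\varepsilon(\cP_{J,N})=\{1+o(1)\}J(N-1)\log J$.
\end{corollary}

The corollary follows by solving the bounds of Theorems~\ref{thm:general} and~\ref{thm:two} for $n$ and applying Proposition~\ref{prop:kappa}.
For example, adding the answers to $J$ yes-or-no questions takes $J^{J(1+o(1))}$ observations in the worst case, although there are only $2^J$ answer patterns.

\subsection{The estimator}
\label{sec:estimator}
We describe the estimator for the treated arm; the control arm is the same with $1-D$ in place of $D$, and $\hat\theta$ is the difference.
Put $g:=g_0(1,\cdot)$, $a:=\alpha_0(1,\cdot)$, and $\vartheta:=\E g(X)$.
For $J=2$, let $\varphi(x)$ be $f(x)$ with the signs of the second encoder's coordinates reversed.
For $J=1$, let $\varphi=f$.

\begin{definition}[Chebyshev-averaged DML]
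\label{def:cheb}
Set $k:=\lceil(\log N)/8\rceil$ and $m:=\lfloor n/(3k)\rfloor$; if $m=0$, return $0$.
With $T_k$ the Chebyshev polynomial of degree $k$, write
\[
F(z):=\frac{1-T_k(z)}{k^2(1-z)}=\sum_{j=0}^{k-1}\gamma_jz^j .
\]
Given $km$ observations and a response $U$, start from $\beta_0=0$ and compute
\begin{equation}
\beta_t=\beta_{t-1}+\tfrac14\{U_t-D_t\varphi(X_t)^\top\beta_{t-1}\}\varphi(X_t),
\qquad
\hat\beta=\sum_{j=0}^{k-1}\frac{\gamma_j}m\sum_{t=jm}^{(j+1)m-1}\beta_t .
\label{eq:sgd}
\end{equation}
Let $\hat g=\varphi^\top\hat\beta$ be the result for $U=DY$ on one subsample, and $\hat a$ the result for $U=1$ on a disjoint subsample.
The estimate $\hat\vartheta$ is the average of $\hat g(X)+D\hat a(X)\{Y-\hat g(X)\}$ over the remaining observations.
\end{definition}

\begin{proposition}[Risk of the estimator]
\label{prop:cheb}
For $J\in\{1,2\}$ and every $P\in\cP_{J,N}$,
\[
\{\E(\hat\theta-\theta_0)^2\}^{1/2}\lesssim\frac\kappa{\sqrt n}+\frac{N\kappa^2}{n\log N}.
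\]
\end{proposition}

The signed weights lower the bound on the squared bias of each nuisance by a factor $\log N$, and raise the bound on its variance by a small power of $N$.
This trade is favorable because the two fits are independent, so their noise largely cancels in the product.
Treating $X$ as one encoder with $N^J$ codes gives the error $n^{-1/2}+N^J/(nJ\log N)$ for the stacked target, in line with~\cite{zeng,tan}.

\section{Three encoders and the condition on the learners}
\label{sec:three}
With three encoders, bounded projections can be unlearnable even when almost all the mass lies on a few cells.

Let $\cP_\infty$ be the set of laws with $X\in\{0,1,\dots\}^3$ that satisfy
\[
|Y|\le1,\quad \tfrac14\le e\le\tfrac34,\quad |g_0|,|\alpha_0|\le10,\quad\sigma_0^2\ge1,\quad\sum_xP(X=x)^{1/2}\le15 .
\]
Here $\cH$ is the closed span of the square-integrable functions $h(D,X_j)$, $j\le3$.

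\begin{theorem}[Three encoders]
\label{thm:three}
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item The model $\cPb_{3,N}$ contains two laws at total variation distance $1/(2^{N+1}-2)$, with $\theta_0=0$ and $\theta_0=1/2$.
Both are supported on a set of $3N-1$ cells, in each of which the codes differ by at most one.
If $n<2^N$, every learner $\hat g$ has $\norm{\hat g-g_0}_{P,2}\ge1/10$ with probability at least $1/4$ under one of the two laws.
The same holds for learners of $\alpha_0$.
\item The stacked target can be estimated with expected error $\lesssim n^{-1/2}$ uniformly over $\cP_\infty$.
In contrast, for every sequence of estimators $\hat\theta_n$ and every positive sequence $\varepsilon_n\to0$, some fixed $P\in\cP_\infty$ satisfies
\[
\limsup_{n\to\infty}P\{|\hat\theta_n-\theta_0|>\varepsilon_n\}\ge1/2 .
\]
\end{enumerate}
\end{theorem}

Part~(i) with $N=32$ is the example in the introduction.
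For part~(ii), take $\hat\theta_n$ to be cross-fitted DML with any learners, and $\varepsilon_n=n^{-1/4}$.
The resulting law meets every condition that Theorem~3 of~\cite{source} places on the population, yet the conclusion of that theorem fails.
Its conditions on the learners therefore cannot be dropped, and no choice of learners satisfies them throughout $\cP_\infty$.

\section{Conclusion}
The span of a menu is a smaller space than the one generated by stacking, but its target can be far harder to estimate.
Inference on the pipeline target therefore needs a further restriction, for example on the dependence among the encoders or on the size of the individual heads.
Alternatively, putting the stacked encoder with unrestricted heads on the menu changes the target to the stacked one.

Our results are worst-case statements for the average treatment effect with discrete codes, and they do not bear on the demand estimates in~\cite{source}.
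We leave open the logarithmic gap in~\eqref{eq:two-b} and the exact exponential growth rate of $\kappa_{J,N}$ for fixed $J\ge3$.

\appendix

\section{The imbalance: proofs}
This appendix proves Proposition~\ref{prop:kappa} and shows that $\kappa$ bounds every weighted projection.

\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
The case $J=1$ is immediate, so let $J\ge2$.

\emph{Step 1: upper bounds.}
An independent set has $|S|\le p$.
Choose $|S|$ coordinates on which the vectors $f(s)$ form an invertible matrix.
By Cramer's rule, $c_s$ is a ratio of integer determinants whose columns have length at most $\sqrt J$.
Hadamard's inequality gives $\kappa\le pJ^{p/2}$.
For $J=2$ these determinants are minors of the incidence matrix of a bipartite graph, which is totally unimodular.
Hence $|c_s|\le1$ and $\kappa\le2N-1$.

\emph{Step 2: the staircase.}
Let $u_\ell:=(\ell,\dots,\ell)$.
For $1\le\ell\le N-1$, let $s_{\ell,j}$ have $j$th code $\ell$ and all other codes $\ell-1$.
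Then $\sum_jf(s_{\ell,j})=f(u_\ell)+(J-1)f(u_{\ell-1})$, so
\begin{equation}
f(u_{N-1})=(1-J)^{N-1}f(u_0)+\sum_{\ell=1}^{N-1}\sum_{j=1}^J(1-J)^{N-1-\ell}f(s_{\ell,j}).
\label{eq:stair}
\end{equation}
The cells on the right are independent: in order of increasing $\ell$, each uses a code not used before.
The absolute coefficients sum to $2N-1$ for $J=2$, to $2^{N+1}-3$ for $J=3$, and to at least $2^{N-1}$ for every $J\ge3$.

\emph{Step 3: many encoders.}
Alon and V\~u~\cite{alonvu} show that the largest absolute entry of the inverse of an invertible $0/1$ matrix of order $q$ is $q^{(1/2+o(1))q}$.
Permuting rows and columns, choose such a matrix $A$ of order $J-1$ with $\chi:=|(A^{-1})_{11}|=J^{(1/2+o(1))J}$.

Write $f(x)=f(u_0)+\sum_jv_{j,x_j}$, where $v_{j,\ell}$ is the change in $f$ when code $j$ moves from $0$ to $\ell$.
The vectors $f(u_0)$ and $v_{j,\ell}$, $\ell\ge1$, are linearly independent.
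Let $o_\ell=1$ for odd $\ell$ and $o_\ell=2$ for even $\ell$.
At level $\ell\ge1$, assign the columns of $A$, in order, to the encoders $o_\ell,3,\dots,J$.
Define a cell $t_{\ell,i}$ for each row $i$.
The encoder assigned to column $j$ has code $\ell A_{ij}$, and encoder $o_{\ell-1}$ has code $\ell-1$ if $i=1$ and $0$ otherwise.

The resulting system is block triangular with invertible diagonal blocks, so $u_0$ and the cells $t_{\ell,i}$ are independent.
Inverting block $\ell$ gives
\[
v_{o_\ell,\ell}=\sum_i(A^{-1})_{1i}\{f(t_{\ell,i})-f(u_0)\}-(A^{-1})_{11}\,v_{o_{\ell-1},\ell-1}.
\]
The vector $f(u_0)+v_{o_{N-1},N-1}$ belongs to a cell, and its coefficient on $f(t_{1,1})$ has modulus $\chi^{N-1}$.
Thus $\kappa\ge\chi^{N-1}$, which with Step~1 gives the limit as $J\to\infty$.
Steps~1 and~2 cover bounded $J\ge3$.
\end{proof}

\begin{lemma}[Bounded versions of projections]
\label{lem:version}
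For weights $w\ge0$ and a function $u$ on $\cX$, some minimizer $h\in\cV$ of $\sum_xw(x)\{u(x)-h(x)\}^2$ satisfies $\max_\cX|h|\le\kappa\max_\cX|u|$.
\end{lemma}

\begin{proof}
For a design of full column rank and positive weights, the least-squares solution is a convex combination of the solutions of the nonsingular square subsystems~\cite{bental}.
Apply this to a basis of the restriction of $\cV$ to the support of $w$.
On that support, the fit is a convex combination of functions that interpolate $u$ on maximal independent subsets $S$.
Extend each $S$ to a maximal independent subset of $\cX$, and extend its interpolant by prescribing the value $0$ on the added cells.
By the definition of $\kappa$, each extension is bounded by $\kappa\max|u|$ on $\cX$.
\end{proof}

\section{Lower bounds}
All the constructions use one family of laws, for which $\theta_0$ is a residual sum of squares.

\subsection{Two reductions}

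\begin{lemma}[Testing]
\label{lem:test}
Suppose two priors on $\mathcal Q$ induce laws of the sample at total variation distance at most $1/2$.
Suppose $\theta_0\le t$ with probability at least $0.9$ under the first, and $\theta_0\ge t+2r$ with probability at least $0.9$ under the second.
Then $R_n(\mathcal Q)\ge r$.
\end{lemma}

\begin{proof}
Otherwise, comparing an estimator with $t+r$ gives a test whose two errors are each at most $0.15$.
The distance would then be at least $0.7$.
\end{proof}

For a distribution $\pi$ on the cells and signs $y(x)\in\{-1,1\}$, define the \emph{sign law} by
\[
X\sim\pi,\qquad e(x)=\tfrac12+\tfrac14y(x),\qquad Y=\tfrac12\{y(X)+\eta\},
\]
where $\eta$ is a uniform sign independent of $(D,X)$.
Put $w_d(x):=P(D=d,X=x)$.
Let $r_d$ be the residual of $y$ after projection onto $\cV$ with weights $w_d$, and let $\cE_d:=\sum_xw_d(x)r_d(x)^2$.

\begin{lemma}[Sign laws]
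\label{lem:sign}
A sign law lies in $\cP_{J,N}$ and has $\theta^\star=0$, $\sigma_0^2\ge1$, and
\[
g_0=g^\star-\tfrac12r_D,\qquad\alpha_0=\alpha^\star+\tfrac43r_D,\qquad\theta_0=\tfrac23(\cE_0+\cE_1).
\]
If $|r_0|,|r_1|\le4$ on the support of $\pi$, it lies in $\cPb_{J,N}$.
\end{lemma}

\begin{proof}
Direct calculation gives $g^\star=y/2$ and $\alpha^\star=\frac83(2D-1)-\frac43y$.
Since $2D-1\in\cH$, the formulas for the projections follow, and~\eqref{eq:ovb} gives $\theta_0$.
Next, $\E[\alpha_0(2D-1)]=\E[\alpha^\star(2D-1)]=2$, so $\E\alpha_0^2\ge4$.
The term $\alpha_0\eta/2$ of the score therefore contributes variance at least one.
The last claim holds because $|\alpha^\star|\le4$ and $4+16/3<10$.
\end{proof}

\subsection{Laws supported on a circuit}
Take a relation $f(x_0)=\sum_{s\in S}c_sf(s)$ with $S$ independent, all $c_s\ne0$, and $K:=\sum_s|c_s|\ge3$.
Then $x_0\notin S$.
Put $c_{x_0}:=-1$ and $\Gamma:=S\cup\{x_0\}$.
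Let $P_\delta$ be the sign law with $y=\operatorname{sign}c$ on $\Gamma$ and
\[
\pi(x_0)=\delta,\qquad\pi(s)=(1-\delta)|c_s|/K\quad(s\in S).
\]

\begin{lemma}[Circuit laws]
\label{lem:circuit}
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item At $\delta=0$, the residuals vanish on $S$ and $\theta_0=0$.
\item At $\delta=1/(K+1)$, $|r_d|\in\{1/2,3/2\}$ on $\Gamma$ and $\theta_0=1/2$.
\item For $0<\delta<1$, $|r_d(x)|\le(K+1)/|c_x|$ on $\Gamma$.
\item $R_n(\{P_\delta:0<\delta<1\})\gtrsim1\wedge(K/\sqrt n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every function on $S$ extends to an element of $\cV$, which proves~(a).
The restriction of $\cV$ to $\Gamma$ is the hyperplane $\sum_\Gamma c_xh(x)=0$, and $\sum_\Gamma c_xy(x)=K+1$.
Hence, for $0<\delta<1$,
\begin{equation}
\cE_d=\frac{(K+1)^2}{W_d},\qquad
r_d(x)=\frac{(K+1)c_x}{W_d\,w_d(x)},\qquad
W_d:=\sum_{x\in\Gamma}\frac{c_x^2}{w_d(x)}.
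\label{eq:circuit}
\end{equation}
Part~(c) follows from $W_d\ge c_x^2/w_d(x)$.

In~(b), $\pi=|c|/(K+1)$.
Constants lie in $\cV$, so $\sum_\Gamma c_x=0$ and each sign has probability $1/2$.
Thus $W_d=\frac12(\frac43+4)(K+1)^2$, which gives $\cE_d=3/8$ and $r_d=\frac38\,y/P(D=d\mid X)$.

For~(d), put $\delta=u/K^2$ with $u\in[1/4,1/2]$.
Then
\[
\frac{W_d}{K^2}=\frac{A_d}{1-u/K^2}+\frac{B_d}u
\]
for constants $A_d,B_d\in[4/3,4]$.
The right side is below $21$, and its derivative in $u$ is at most $\frac49(\frac{18}{17})^2-\frac{16}3<-4$.
By~\eqref{eq:circuit}, each $\cE_d$ has derivative at least $4/441$.
Compare $u=1/4$ with $u'=1/4+\{1\wedge(K/\sqrt n)\}/4$.
The $\chi^2$ divergence for one observation is $(\delta'-\delta)^2/\{\delta(1-\delta)\}\le1/(3n)$.
The samples are therefore at total variation distance at most $\frac12(e^{1/3}-1)^{1/2}<1/2$, and Lemma~\ref{lem:test} applies.
\end{proof}

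\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:general}]
Take a relation with $K=\kappa$; by~\eqref{eq:stair}, $\kappa\ge3$.
Lemma~\ref{lem:circuit}(d) gives~(i).
The laws in parts~(a) and~(b) of that lemma lie in $\cPb_{J,N}$, and their samples are at distance at most $n/(\kappa+1)$.
Lemma~\ref{lem:test} gives~(ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}
\begin{proof}
(i) Use the staircase~\eqref{eq:stair} with $J=3$, so that $K=2^{N+1}-3$ and $|\Gamma|=3N-1$.
Let $P^0$ and $P^1$ be the laws in Lemma~\ref{lem:circuit}(a) and~(b).
Their distance is $1/(K+1)$.

By Lemma~\ref{lem:sign}, their outcome projections differ by at least $1/4$ on $\{0,1\}\times S$, and their representer projections by at least $2/3$.
Also $\norm h_{P^0,2}^2\le\frac65\norm h_{P^1,2}^2$.
By the triangle inequality, no function is within $1/10$ of both outcome projections in the respective norms, and likewise for the representers.
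The two failure probabilities thus sum to at least $1-n/(K+1)\ge1/2$.

(ii) For the stacked target, estimate $\pi(x)$, $w_d(x)$, and $q_d(x):=w_d(x)g^\star(d,x)$ by sample means.
Each has expected error at most $\{\pi(x)/n\}^{1/2}$.
Put $\hat g^\star=\hat q_d/\hat w_d$, with $0/0=0$.
Since $|\hat g^\star|\le1$ and $\pi\le4w_d$,
\[
|\hat\pi\hat g^\star-\pi g^\star|\le|\hat\pi-\pi|+4|\hat w_d-w_d|+4|\hat q_d-q_d| .
\]
Summing over cells and arms proves the first claim.

For the second claim, choose $n_1<n_2<\cdots$ with $\varepsilon_{n_i}<2^{-i-2}$.
Take staircases with $K_i\ge n_i$ on disjoint sets of codes, and let $P_i^0,P_i^1$ be their laws from part~(i).
For a binary sequence $\omega$, put $P_\omega:=\sum_{i\ge1}2^{-i}P_i^{\omega_i}$.
The codes are disjoint, so $\cH$ is the orthogonal sum of the spans of the blocks, and the projections are computed block by block.
They are bounded by $10$, $\sigma_0^2\ge1$ as in Lemma~\ref{lem:sign}, and
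\[
\theta_0(P_\omega)=\sum_i2^{-i-1}\omega_i .
\]
In one staircase, $\pi(u_0)\le2/5$, $\pi(s_{\ell,j})\le\frac252^{-\ell}$, and $\pi(x_0)\le1/6$.
Hence $\sum_x\pi(x)^{1/2}<6$.
As $6\sum_i2^{-i/2}<15$, we have $P_\omega\in\cP_\infty$.

Flipping $\omega_i$ moves $\theta_0$ by more than $2\varepsilon_{n_i}$.
It moves the law of $n_i$ observations by at most $n_i2^{-i}/(K_i+1)\le2^{-i}$ in total variation.
For independent fair bits $\omega_i$, it follows that
\[
\E_\omega P_\omega\{|\hat\theta_{n_i}-\theta_0|>\varepsilon_{n_i}\}\ge(1-2^{-i})/2 .
\]
By the reverse Fatou lemma, the limit superior of these probabilities has mean at least $1/2$.
It is therefore at least $1/2$ for some $\omega$.
\end{proof}

\subsection{Two encoders: a path that magnifies conductance}
View the codes as the vertices of a bipartite graph and the cells as its edges.
Let $L:=\lfloor N/3\rfloor\ge2$, and fix two codes $s,t$ of the first encoder.
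Join them by a path of $2L$ edges, each of mass $\tau/(2L)$, with signs alternating from $+1$ at $s$.
Give every other cell the sign $+1$.
Place the remaining mass on a network of cells that avoids the interior vertices of the path.
The \emph{conductance} of this network is
\[
\mathcal C:=\min\Bigl\{\sum_{x\text{ in the network}}\pi(x)\{v_1(x_1)-v_2(x_2)\}^2:\ v_1(s)-v_1(t)=1\Bigr\}.
\]

\begin{lemma}[Magnification]
\label{lem:path}
This sign law has
\[
\theta_0=\tau\,\Psi(z),\qquad z:=\frac{\mathcal CL^2}\tau,\qquad
\Psi(z):=\frac{2z}{1+8z}+\frac{2z}{3+8z}.
\]
In each arm, the residuals on the path are at most $3/2$ in modulus.
If $z>0$, the fit $h_1+h_2$ of $y$ satisfies $0\le h_1(s)-h_1(t)\le3L/(4z)$.
\end{lemma}

\begin{proof}
Fix an arm $d$ and the value $\Delta=h_1(s)-h_1(t)$.
Along the path, $\sum y(x)h(x)$ telescopes to $\Delta$.
The only constraint on the path residuals is thus $\sum y(x)r_d(x)=2L-\Delta$.
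Their least cost is $(2L-\Delta)^2/\Omega$, where
\[
\Omega:=\sum_{\text{path}}\frac1{w_d(x)}=\frac{32L^2}{3\tau},
\]
and it is attained at $|r_d(x)|=|2L-\Delta|/\{\Omega w_d(x)\}$.

On the network, $w_d=\lambda_d\pi$ with $\lambda_1=3/4$ and $\lambda_0=1/4$.
Substituting $v_1=h_1$ and $v_2=1-h_2$ shows that its least cost is $\lambda_d\mathcal C\Delta^2$.
Minimizing the sum of the two costs gives
\[
\Delta=\frac{2L}{1+\lambda_d\mathcal C\Omega},\qquad
\cE_d=\frac{3\tau}8\,\frac{\lambda_d\mathcal C\Omega}{1+\lambda_d\mathcal C\Omega}.
\]
Here $\lambda_1\mathcal C\Omega=8z$ and $\lambda_0\mathcal C\Omega=8z/3$.
This bounds $\Delta$, and Lemma~\ref{lem:sign} gives $\theta_0$.
Finally, $0\le\Delta\le2L$ and $w_d\ge\tau/(8L)$ on the path, so $|r_d|\le3/2$ there.
\end{proof}

\subsection{Proof of the lower bounds in Theorem~\ref{thm:two}}
\begin{proof}
\emph{Step 1: the root-$n$ terms.}
Theorem~\ref{thm:general}(i) gives the term $1\wedge(N/\sqrt n)$ in~\eqref{eq:two}.
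For~\eqref{eq:two-b}, use the relation $f(1,1)=f(1,0)+f(0,1)-f(0,0)$.
By Lemma~\ref{lem:circuit}(c) its laws lie in $\cPb_{2,N}$, and part~(d) gives the term $n^{-1/2}$.

These terms dominate when $N$ is bounded, so assume that $N$ exceeds a large absolute constant.
Since $R_n$ is nonincreasing, we may also assume $n\ge N^3/\log N$ in Steps~2 and~3, and $n\ge N^2/\log N$ in Step~4.
In both constructions, the mass left over goes to one cell with two unused codes, which does not affect $\mathcal C$.
Each construction uses at most $2L+2\le N$ codes of either encoder.

\emph{Step 2: matching moments.}
Let $k:=\lceil2\log N\rceil$ and $\Theta:=16k^2$.
Suppose a polynomial $q$ of degree at most $k$ is within $\varepsilon$ of $\zeta/(1+\zeta)$ on $[0,\Theta]$.
Markov's inequality for polynomials gives $|q'|\le2k^2(1+\varepsilon)/\Theta=(1+\varepsilon)/8$.
Since $q(1)-q(0)\ge1/2-2\varepsilon$, we get $\varepsilon\ge3/17$.

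By the Hahn--Banach and Riesz theorems, some signed measure on $[0,\Theta]$ of total variation one annihilates these polynomials and integrates $\zeta/(1+\zeta)$ to at least $3/17$.
Doubling its negative and positive parts gives probability measures $\nu_0,\nu_1$.
They share their first $k$ moments, and the mean of $\zeta/(1+\zeta)$ is larger under $\nu_1$ by more than $1/3$.

\emph{Step 3: the cubic term.}
Put $b:=1/(150nk)$ and $\tau:=bL^3$.
The network consists of $L$ stars.
Star $i$ has a new code of the second encoder as its center.
The center is joined to $s$, to $t$, and to a new code of the first encoder, by edges of masses
\[
b,\qquad b\zeta_i,\qquad b(\Theta-\zeta_i),\qquad\text{where }\zeta_i\in[0,\Theta].
\]
The stars have total mass $Lb(1+\Theta)\le\tau\le1/4$, so this defines a law.
The third edge of a star is pendant and the first two are in series, so
\[
z=\frac1L\sum_{i=1}^L\frac{\zeta_i}{1+\zeta_i}.
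\]

Under prior $j\in\{0,1\}$, draw the $\zeta_i$ independently from $\nu_j$.
By Chebyshev's inequality, $z$ is within $1/12$ of its mean with probability at least $1-36/L\ge0.9$.
On $[0,1]$ we have $\Psi'\ge\Psi'(1)>0$.
The priors therefore separate $\theta_0$ by $\tau\Psi'(1)/6$, in the sense of Lemma~\ref{lem:test}.

The number $n_i$ of observations in star $i$ is binomial, and its mean $nb(1+\Theta)\le k/e^2$ does not depend on $\zeta$.
Hence $P(\max_in_i\ge k)\le Le^{-k}\le1/N$.
The probability of any particular sample is a constant times $\prod_iq_i(\zeta_i)$, where $q_i$ is a polynomial of degree at most $n_i$.
The two mixtures thus agree on every sample with $\max_in_i<k$, and their distance is at most $1/N$.
Lemma~\ref{lem:test} gives $R_n(\cP_{2,N})\gtrsim\tau\asymp N^3/(n\log N)$.

\emph{Step 4: bounded projections.}
Now put $\ell:=\lceil\log N\rceil$, $M:=\lfloor L/(2\ell)\rfloor$, $b:=1/(20n)$, and $\tau:=2LMb$.
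The network consists of $M$ ladders.
A ladder has layers $0,\dots,2\ell$, each an ordered pair of codes, from the first encoder in even layers and the second in odd layers.
Layers $0$ and $2\ell$ are both $(s,t)$, and all other codes are new.
Consecutive layers are joined by a \emph{link}, which is either the parallel or the crossed matching, with mass $b$ on each of its two edges.
The ladders have total mass $4\ell Mb\le\tau\le1/4$.

Under prior $j\in\{0,1\}$, the ladders are independent, and the links of each are uniform subject to the number of crossings having parity $j$.
Under prior $0$ the network does not connect $s$ to $t$.
Then $\mathcal C=0$, all residuals vanish, and $\theta_0=0$.

Under prior $1$ the ladders form $2M$ internally disjoint paths from $s$ to $t$, each with $2\ell$ edges.
Then $\mathcal C=Mb/\ell$ and $z=L/(2\ell)\ge1$, so $\theta_0\ge\tau\Psi(1)$.
By Lemma~\ref{lem:path}, $0\le h_1(s)-h_1(t)\le3\ell/2$.
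The optimal fit spreads this difference evenly along each path, so the ladder residuals are at most $3/4$ in modulus.
Both priors are thus supported on $\cPb_{2,N}$.

Any $2\ell-1$ links of a ladder are uniform under either prior.
The mixtures therefore agree on every sample that misses at least one link of each ladder.
A union bound over ladders and over the indices of the observations shows that the other samples have probability at most $M(2bn)^{2\ell}\le1/N$.
Lemma~\ref{lem:test} gives $R_n(\cPb_{2,N})\gtrsim\tau\asymp N^2/(n\log N)$.
\end{proof}

\section{Upper bounds}
It suffices to estimate the treated-arm quantity $\vartheta$ of Section~\ref{sec:estimator}.
For functions on $\cX$, write $\ip uv:=P[Du(X)v(X)]$ and $\norm u^2:=\ip uu$; overlap gives $\norm u_{P,2}\le2\norm u$.
In this inner product, $g$ and $a$ are the projections of $g^\star(1,\cdot)$ and $1/e$ onto $\cV$.
Consequently $\norm g\le1$, $\norm a\le2$, $\vartheta=\ip ga$, and
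\begin{equation}
\ip gh=P[DYh],\qquad\ip ah=Ph\qquad\text{for all }h\in\cV.
\label{eq:normal}
\end{equation}
By Lemma~\ref{lem:version}, we choose versions with $|g|\le\kappa$ and $|a|\le4\kappa$ on all of $\cX$.

\subsection{Proof of the upper bounds in Theorem~\ref{thm:general}}
\begin{proof}
Let $B=4\kappa$ for part~(i) and $B=10$ for part~(ii).
In both cases $1\le B\le4\kappa$ and $|g|,|a|\le B$ almost surely.
We construct an estimator with error $\lesssim B/\sqrt n+Bp\kappa/n$.

\emph{Step 1: two convex programs.}
Let $H$ be the Huber function, equal to $t^2$ for $|t|\le4B$ and to $8B|t|-16B^2$ otherwise.
Define
\[
\ell_\pm(h):=D\,H(Y-h(X))\mp2h(X),\qquad
\mathcal K:=\{h\in\cV:\max_\cX|h|\le5\kappa\},
\]
and put $\hat v_\pm:=\min_{h\in\mathcal K}\Pn\ell_\pm(h)$.
The estimator is $(\hat v_--\hat v_+)/4$.

The functions $h_\pm:=g\pm a$ lie in $\mathcal K$, and $|Y-h_\pm|\le3B$ almost surely.
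By~\eqref{eq:normal},
\[
v_\pm:=P\ell_\pm(h_\pm)=P[D(Y-g)^2]-\norm a^2\mp2\vartheta,
\]
so $\vartheta=(v_--v_+)/4$.
Moreover,
\[
P\ell_\pm(h_\pm)^2\le18B^2P[D(Y-h_\pm)^2]+8Ph_\pm^2\lesssim B^2 .
\]
Thus $|\Pn\ell_\pm(h_\pm)-v_\pm|\lesssim B/\sqrt n$ with probability at least $0.995$.

\emph{Step 2: curvature.}
For $|t|\le3B$, we have $H''=2$ within distance $B$ of $t$.
By convexity,
\[
H(t-\Delta)\ge H(t)-2t\Delta+\min\{\Delta^2,B|\Delta|\}.
\]
Apply this with $t=Y-h_\pm$ and $\Delta=h-h_\pm$, where $h\in\mathcal K$ and so $|\Delta|\le10\kappa$.
The terms of the loss that are linear in $\Delta$ have mean $\pm2\ip a\Delta\mp2P\Delta=0$.
Hence
\begin{equation}
P\{\ell_\pm(h)-\ell_\pm(h_\pm)\}\ge\nu\norm{h-h_\pm}_{P,2}^2,\qquad\nu:=\frac B{40\kappa}.
\label{eq:curv}
\end{equation}

\emph{Step 3: localization.}
Let $\Xi(\varrho)$ be the supremum of $|(\Pn-P)\{\ell_\pm(h)-\ell_\pm(h_\pm)\}|$ over $h\in\cV$ with $\norm{h-h_\pm}_{P,2}\le\varrho$.
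The loss is $10B$-Lipschitz in $h(X)$.
Symmetrization, the contraction inequality~\cite[Theorem~4.12]{lt}, and expansion in an orthonormal basis give $\E\,\Xi(\varrho)\le40B\varrho\sqrt{p/n}$.
Take $\varrho=C\kappa\sqrt{p/n}$ with a large absolute constant $C$.
Then $\Xi(\varrho)<\nu\varrho^2$ with probability at least $0.995$.

On this event, consider the convex function $\Phi(h):=\Pn\{\ell_\pm(h)-\ell_\pm(h_\pm)\}$ on $\mathcal K$.
By~\eqref{eq:curv}, it is at least $-\nu\varrho^2$ within distance $\varrho$ of $h_\pm$, and positive at distance exactly $\varrho$.
Since $\Phi(h_\pm)=0$, it is positive at all larger distances.
Therefore
\[
|\hat v_\pm-\Pn\ell_\pm(h_\pm)|\le\nu\varrho^2\lesssim Bp\kappa/n .
\]
A union bound over the two events, two signs, and two arms completes the proof.
\end{proof}

With $J=2$, part~(ii) is the upper bound in~\eqref{eq:two-b}.

\subsection{Proof of Proposition~\ref{prop:cheb}}
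\begin{proof}
If $n<3k$, the claimed bound exceeds a positive constant and holds trivially.
Assume $n\ge3k$, so that $m\ge n/(6k)$, and put $\Lambda:=k^216^k$.
In Steps~1--3, $(h,\hat h)$ is either $(g,\hat g)$ or $(a,\hat a)$.

\emph{Step 1: the mean of the iterates.}
We can write $h=\varphi^\top\beta$ with $|\beta|_\infty\le8\kappa$; for $J=2$, use $h(x)=h(x_1,0)+\{h(0,x_2)-h(0,0)\}$.
Let $G:=P[D\varphi\varphi^\top]$ and $A:=I-G/4$.
Then $0\preceq A\preceq I$, $P[\varphi\varphi^\top]\preceq4G$, and $G\beta=P[U\varphi]$ by~\eqref{eq:normal}.
Taking means in~\eqref{eq:sgd} gives $\E\beta_t=\beta-A^t\beta$.

Each matrix $I-D\varphi\varphi^\top/4$ has nonnegative entries and row sums at most one, and so does its mean $A$.
This property is special to $J\le2$, and it is the reason for reversing the signs.
It follows that $|\E\beta_t|_\infty\le16\kappa$ and
\[
|U-D\varphi^\top\E\beta_t|\le\bar\kappa:=33\kappa .
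\]

\emph{Step 2: the covariance of the iterates.}
Let $\xi_t:=\beta_t-\E\beta_t$ and $\Sigma_t:=\E\xi_t\xi_t^\top$.
Then $\xi_t=A\xi_{t-1}+\epsilon_t/4$, where $\epsilon_t$ is $(U_t-D_t\varphi_t^\top\beta_{t-1})\varphi_t$ minus its mean given the past, and $\varphi_t=\varphi(X_t)$.
The vector $\xi_{t-1}$ is centered and independent of observation $t$, and $|\varphi|_2^2\le2$.
Hence
\[
\E\epsilon_t\epsilon_t^\top
\preceq P\bigl[\{\bar\kappa^2+D\varphi^\top\Sigma_{t-1}\varphi\}\varphi\varphi^\top\bigr]
\preceq(4\bar\kappa^2+2\norm{\Sigma_{t-1}}_{\mathrm{op}})\,G .
\]
If $\Sigma_{t-1}\preceq2\bar\kappa^2I$, this gives $\Sigma_t\preceq2\bar\kappa^2(A^2+G/4)\preceq2\bar\kappa^2I$.
By induction from $\Sigma_0=0$,
\begin{equation}
\Sigma_t\preceq2\bar\kappa^2I,\qquad\E\epsilon_t\epsilon_t^\top\preceq8\bar\kappa^2G\qquad\text{for all }t.
\label{eq:cov}
\end{equation}

\emph{Step 3: the weighted average.}
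On $[0,1]$ we have $|T_k|\le1$ and $|T_k'|\le k^2=T_k'(1)$.
So $F(1)=1$, $0\le F\le1$, and $(1-z)F(z)^2\le2/k^2$ there.
By the Chebyshev recurrence, the absolute coefficients of $T_k$ sum to at most $3^k$.
The $\gamma_j$ are partial sums of the coefficients of $(1-T_k)/k^2$, so $\sum_j|\gamma_j|\le4^k$.
We claim that, for every fixed $u\in\cV$,
\begin{equation}
\norm{\E\hat h-h}^2\lesssim\frac{N\kappa^2}{nk},\qquad
\Var\ip{\hat h}u\lesssim\frac{\Lambda\kappa^2}n\norm u^2,\qquad
\max_x\E\hat h(x)^2\lesssim\Lambda\kappa^2 .
\label{eq:three}
\end{equation}

For the first bound, $\E\hat\beta-\beta=-q(A)\beta$, where $q(\lambda):=F(\lambda^m)\mu(\lambda)$ and $\mu(\lambda):=m^{-1}\sum_{t<m}\lambda^t$.
On $[0,1]$ we have $0\le\mu\le1$ and $(1-\lambda)\mu(\lambda)=(1-\lambda^m)/m$.
Thus $(1-\lambda)q(\lambda)^2\le2/(mk^2)$.
Since $G=4(I-A)$,
\[
\norm{\E\hat h-h}^2=\beta^\top q(A)Gq(A)\beta\le\frac{8|\beta|_2^2}{mk^2}\lesssim\frac{N\kappa^2}{nk}.
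\]

For the second bound, write $\hat\beta=\sum_t\omega_t\beta_t$, where $|\omega_t|\le4^k/m$.
Unrolling the recursion for $\xi_t$ gives
\[
G(\hat\beta-\E\hat\beta)=\sum_{s=1}^{km-1}Q_s\epsilon_s,\qquad
Q_s:=\sum_{t=s}^{km-1}\omega_t(I-A)A^{t-s}.
\]
Each $Q_s$ is symmetric and commutes with $G$.
Its operator norm is at most $4^k/m$, because $\sum_{i\ge0}(1-\lambda)\lambda^i\le1$ on $[0,1]$.
For $u=\varphi^\top v$ we have $\ip{\hat h}u=v^\top G\hat\beta$.
The $\epsilon_s$ are martingale differences, so~\eqref{eq:cov} yields
\[
\Var\ip{\hat h}u\le8\bar\kappa^2\sum_sv^\top Q_sGQ_sv\le\frac{8\bar\kappa^2k16^k}m\norm u^2 .
\]

For the third bound, Steps~1 and~2 give $\E\{\varphi(x)^\top\beta_t\}^2\lesssim\kappa^2$.
Apply Minkowski's inequality with $\sum_t|\omega_t|\le4^k$.

Summing the second bound over an orthonormal basis of $\cV$, and adding the first, we also obtain
\begin{equation}
\E\norm{\hat h-h}^2\lesssim\Lambda N\kappa^2/n .
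\label{eq:mse}
\end{equation}

\emph{Step 4: the product of the errors.}
Let $\delta_g:=\hat g-g$ and $\delta_a:=\hat a-a$; these are independent.
By~\eqref{eq:normal}, the mean of $\hat\vartheta$ given the two training samples is $\vartheta-\ip{\delta_g}{\delta_a}$.
By independence, \eqref{eq:three} and~\eqref{eq:mse},
\begin{align*}
\E\ip{\delta_g}{\delta_a}^2
&=\ip{\E\delta_g}{\E\delta_a}^2+\Var\ip{\E\delta_g}{\delta_a}+\E\,\Var\bigl(\ip{\delta_g}{\delta_a}\mid\delta_a\bigr)\\
&\lesssim\Bigl(\frac{N\kappa^2}{nk}\Bigr)^2+\frac{\Lambda^2N\kappa^4}{n^2}.
\end{align*}

\emph{Step 5: the evaluation sample.}
At least $n/3$ observations remain.
The conditional variance of $\hat\vartheta$ is therefore at most a constant times $n^{-1}(\norm{\hat g}^2+\norm{\hat a}^2+\norm{\hat a\hat g}^2)$.
Write $\hat a\hat g=ag+a\delta_g+\hat g\delta_a$.
We have $\norm{ag}\le4\kappa$ and $\norm{a\delta_g}\le4\kappa\norm{\delta_g}$, and independence gives
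\[
\E\norm{\hat g\delta_a}^2\le\max_x\E\hat g(x)^2\;\E\norm{\delta_a}^2 .
\]
By~\eqref{eq:three} and~\eqref{eq:mse}, the expected conditional variance is $\lesssim\kappa^2/n+\Lambda^2N\kappa^4/n^2$.

Finally, $256^k\le256N^{0.7}$, so $k^2\Lambda^2=k^6256^k\lesssim N$.
Combining Steps~4 and~5,
\[
\E(\hat\vartheta-\vartheta)^2\lesssim\frac{\kappa^2}n+\Bigl(\frac{N\kappa^2}{n\log N}\Bigr)^2 .\qedhere
\]
\end{proof}

With $\kappa=2N-1$, Proposition~\ref{prop:cheb}, Markov's inequality, and the bound $R_n\le4$ give the upper bound in~\eqref{eq:two}.
This completes the proof of Theorem~\ref{thm:two}.

\end{document}
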